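# Harmful overparametrization in two-layer ReLU networks: exact rates for linear and other finite-width targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer ReLU networks with weight decay on all weights and biases obey worst-case risk bounds that do not grow with the width. We show that at simple targets, width can nevertheless cost a power of the sample size $n$. Fix the dimension $d$, let the inputs be uniform on the unit ball and the noise Gaussian, and use no skip connection or output intercept. For a fixed nonzero linear target, the smallest squared error over all global minima, all widths above $n$ and all positive penalty levels has exact order
$$n^{-(d+3)(d+5)/(2d^2+9d+15)}.$$
The same estimator with two hidden units attains $(\log n)/n$. The exponent tends to $1/2$ as $d$ grows, so the dimension-free exponent of Wang and Lin cannot be improved even for linear regression. No fixed finite-width target has a slower rate. Outside a null set, finite-width targets fall into three types, determined by a projection onto a zonotope. The optimally tuned error is of the order above, of order $n^{-(3d+9)/(4d+9)}$, or $O(n^{-1+\eta})$ for every $\eta>0$. An unpenalized skip connection gives the last bound for every finite-width target.

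## 1. Introduction

A common account of the success of wide neural networks is that a penalty on the weights does the work classically done by limiting the number of parameters. Wang and Lin (2021) made this account precise for two layers. With $\sigma(s)=\max(s,0)$ and $\tilde x=(x,1)$, they studied the global minima of
$$
J_n(\theta;\lambda)=\frac1{2n}\sum_{i=1}^n\{Y_i-f_\theta(X_i)\}^2+\lambda\nu(\theta),\tag{1.1}
$$
where
$$
f_\theta(x)=\sum_{l=1}^m a_l\sigma(w_l\cdot\tilde x),\qquad \nu(\theta)=\sum_{l=1}^m|a_l||w_l|.
$$
The scaled variation penalty $\nu$ yields the same fitted functions as weight decay. For inputs in the unit ball and any width $m\ge n+1$, their risk bound has order $\sqrt{(\log n)/n}$. It matches the classical guarantee for networks of well-chosen width, and in this sense overparametrization is harmless.

That comparison is between worst cases, and it leaves two questions. How much faster does the overparametrized estimator converge when the target is itself a small network? Can a suitable $\lambda$ make it as accurate as a narrow network?

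For almost every finite-width target, we either determine the exact rate or show that it is nearly parametric. The table lists examples for uniform inputs, Gaussian noise and fixed $d$.

| Target | Width $m\ge n+1$, best $\lambda$ | Suitable fixed width |
|---|---|---|
| $\sigma(x_1)$, $\lvert x_1\rvert$, $x_1+2$ | $O(n^{-1+\eta})$ for all $\eta>0$ | $O(n^{-1}\log n)$ |
| $\lvert x_1\rvert+1$ | $\asymp n^{-(3d+9)/(4d+9)}$ | $O(n^{-1}\log n)$ |
| $x_1$ | $\asymp n^{-(d+3)(d+5)/(2d^2+9d+15)}$ | $O(n^{-1}\log n)$ |

The lower bounds hold simultaneously for all $\lambda>0$ and all global minima, so they cover every data-driven choice of either. The rate in the last row is the slowest among fixed finite-width targets.

To see why a linear target is hard, write
$$x_1=\tfrac12\sigma(1+x_1)-\tfrac12\sigma(1-x_1).$$
On the unit ball this representation has minimal cost, and both of its kinks are tangent to the boundary. Lowering the two biases by $\tau$ saves a penalty of order $\lambda\tau$. It changes the function only on two small caps, at a squared error of order $\tau^{(d+5)/2}$. The penalty therefore pulls the kinks into the ball unless $\lambda$ is very small. A narrow network can afford a very small $\lambda$, whereas a wide one then uses its spare units to fit noise.

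### 1.1. Related work

In fixed dimension, the minimax rate on a ball of the variation space is $n^{-(d+3)/(2d+3)}$ up to logarithms, and wide networks attain it (Parhi and Nowak, 2023; Yang and Zhou, 2024). The revised version of Wang and Lin (2021) gives upper bounds for all widths. Such results give no lower bound at an individual target.

The closest work on finite-width targets is positive. Akiyama and Suzuki (2021) recover orthogonal teachers from noiseless data. Wang, Hua, Candès and Pilanci (2022) give conditions for recovering planted models, including linear models when a skip connection is present. Del Grande, Brune and Carioni (2026) prove stability of sparse solutions under small noise on a fixed sample. These papers use dual certificates, as in sparse deconvolution (Duval and Peyré, 2015; Tang, Bhaskar and Recht, 2015). Our slow rates occur where no square-integrable certificate exists. We use approximate certificates, in the spirit of approximate source conditions (Hofmann, 2006).

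Savarese et al. (2019), Ongie et al. (2020) and Boursier and Flammarion (2023) studied the cost of the affine part of a network on the whole space, and Bach (2017) connected ReLU networks with zonotopes. Boursier and Flammarion record the common belief that a free skip connection does not alter the nature of the results. In our setting it alters the rate of convergence.

Slow rates for the Lasso are known for designs constructed separately for each $n$ (Dalalyan, Hebiri and Lederer, 2017; Zhang, Wainwright and Jordan, 2017). Our division into small and large penalties resembles that of Bellec (2018). The nearest analogue of our main example is the failure of convex least squares to adapt to affine functions when $d\ge5$ (Kur et al., 2024). That failure comes from the size of the constraint set. Ours comes from the bias of the penalty and occurs in every dimension.

### 1.2. Organization of the paper

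Section 2 defines the three types of target. Section 3 determines how much norm can be saved by perturbing a target, and Section 4 states the dual certificates. Section 5 contains the risk bounds, and Section 6 discusses their scope. The proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

Let $|\cdot|$ be the Euclidean norm, $B$ the closed unit ball of $\mathbb R^d$, and $S$ the unit sphere of $\mathbb R^{d+1}$. The norm of $L^2(\mu)$ is $\|\cdot\|_2$. The empirical measure, norm and inner product are $\mu_n$, $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$. A *dyadic* number is an integer power of two, and "w.h.p." means with probability tending to one.

Positive constants $c,C$ may depend on $d$, the input and noise distributions, the target, and the exponent $\beta$ below. Unless stated otherwise, they do not depend on $n$, $m$ or $\lambda$.

### 2.2. Two-layer ReLU networks and the target function class

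Put $\sigma_w(x)=\sigma(w\cdot\tilde x)$. By homogeneity, we take the inner weights $w_l$ in $S$. We call $w=(v,b)$ *cutting* if $|b|<|v|$; otherwise $\sigma_w$ is affine on $B$. The variation space $V$ has the norm
$$
\|f\|_V=\inf\Big\{|\Gamma|(S):\ f=\int_S\sigma_w\,d\Gamma(w)\text{ on }B\Big\},
$$
where $\Gamma$ ranges over finite signed measures. Each $f\in V$ is $\|f\|_V$-Lipschitz and bounded by $\sqrt2\|f\|_V$.

On $B$, every finite-width network has the form
$$
f^*(x)=\frac12\sum_{j=1}^kc_j|u_j\cdot\tilde x|+z\cdot\tilde x.\tag{2.1}
$$
Here $k\ge0$, $c_j\ne0$, and the $u_j\in S$ are cutting, with distinct hyperplanes $H_j=\{x:u_j\cdot\tilde x=0\}$. The form is unique up to the order and signs of the $u_j$. Define the zonotope
$$
Z=\Big\{\frac12\sum_js_jc_ju_j:\ |s_j|\le1\Big\}.
$$
Let $z^\circ$ be the point of $Z$ nearest to $z$. We call $r=z-z^\circ$ the *residual* and identify it with the affine function $r\cdot\tilde x$.

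**Definition 2.1.** The target is of

- *type I* if $r=0$, or if $r$ has no zero in $B$ and $r\cdot u_j\ne0$ for all $j$;
- *type II* if $r$ has no zero in $B$ and $z^\circ$ is not a vertex of $Z$;
- *type III* if $r$ takes both signs on $B$.

The rows of the table illustrate these types in order. For each $k$, the three types cover almost every parameter $(c,u,z)$; see Appendix A.

### 2.3. Model and assumptions

We observe $Y_i=f^*(X_i)+\varepsilon_i$ for $i\le n$. The following conditions hold throughout.

1. The dimension $d\ge1$ and the target (2.1) are fixed.
2. The $X_i$ are i.i.d. from a law $\mu$ on $B$ with density between $c(1-|x|)^\alpha$ and $C(1-|x|)^\alpha$, for some $\alpha\ge0$.
3. The $\varepsilon_i$ are i.i.d. $N(0,\sigma_\varepsilon^2)$ with $\sigma_\varepsilon>0$, independent of the inputs.

Uniform inputs have $\alpha=0$. Put
$$
\kappa=\frac{d+1}2+\alpha,\qquad \beta_*=\frac2{2+\kappa}\le\frac23,\qquad \rho(\beta)=\frac{d+3}{2d+3-\beta d}.
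$$
A cap of $B$ of depth $\tau$ has measure at most $C\tau^\kappa$. A slab $\{|w\cdot\tilde x|\le\tau\}$ with $|w|\ge1$ has measure at most $C\tau$.

An exponent $\beta$ is *admissible* for $f^*$ in each of these cases:

- $f^*$ is arbitrary and $\beta=\beta_*$;
- $f^*$ is of type II and $\beta=2/3$;
- $f^*$ is of type I and $2/3\le\beta<1$.

The *exact exponent* is $2/3$ for type II and $\beta_*$ for type III.

## 3. Sharp approximation rates below the norm of the target

The bias of the penalty is governed by the largest saving available within distance $t$ of the target,
$$
\Omega(t)=\sup\{\|f^*\|_V-\|f\|_V:\ \|f-f^*\|_2\le t\}.
$$
Define a norm on $\mathbb R^{d+1}$ and a number $M$ by
$$
\|(v,b)\|_{\rm aff}=\max\{|(v,b)|,\sqrt2|v|\},\qquad M=\sum_j|c_j|+\min_{y\in Z}\|z-y\|_{\rm aff}.
$$

**Theorem 3.1.** *We have $\|f^*\|_V=M$, and some network $\theta^*$ of width $2k+2$ represents $f^*$ with $\nu(\theta^*)=M$. For small $t$, we have $\Omega(t)\le Ct^\beta$ for every admissible $\beta$. For types II and III, $\Omega(t)\asymp t^\beta$ with the exact exponent $\beta$.*

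## 4. Duality for the scaled variation regularization

Sharp risk bounds require more than Theorem 3.1. We also need to locate the units of any network that nearly represents $f^*$ at nearly minimal cost.

For $T\subset S$, let $E(T)$ be the set of $x\in B$ at which $1\{w\cdot\tilde x>0\}$ is not the same for all $w\in T$. The *thickness* of $T$ is
$$\sup\{|w\cdot\tilde x|:w\in T,\ x\in E(T)\},$$
with $\sup\emptyset=0$. It is at most $\sqrt2$ times the diameter of $T$, but can be much smaller.

A function $\psi:S\to[0,1]$ is a *gauge* if there is $q\in[1,3/2)$ with the following property. For every $y\in(0,1]$, the cutting $w$ with $\psi(w)\le y$ split into at most $C$ sets of thickness at most $Cy^{1/q}$. Given a gauge, put $\Psi(\theta)=\sum_l|a_l|\psi(w_l)$.

**Proposition 4.1.** *Let $\beta$ be admissible. There are a gauge $\psi$ and constants $c_0,C>0$ such that, for every small $\delta>0$, some linear functional $p$ on $L^2(\mu)$ satisfies*
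$$
|p(f)|\le C\delta^{1-1/\beta}\|f\|_2,\qquad |p(\sigma_w)|\le1-c_0\psi(w)+C\delta,\qquad p(f^*)\ge M-C\delta\tag{4.1}
$$
*for all $f$ and all $w\in S$. If $r=0$, then $p$ vanishes on affine functions.*

Applying $p$ to a network, and writing $g=f_\theta-f^*$, gives
$$
c_0\Psi(\theta)\le\nu(\theta)-M+C\delta\{1+\nu(\theta)\}+C\delta^{1-1/\beta}\|g\|_2.\tag{4.2}
$$

## 5. Exact generalization rates

**Theorem 5.1.** *Let $\beta$ be admissible and $\lambda=n^{-(1-\beta/2)\rho(\beta)}$. Then w.h.p. every global minimum $\hat\theta$ of (1.1), at every width $m\ge2k+2$, satisfies*
$$\|f_{\hat\theta}-f^*\|_2^2\le Cn^{-\rho(\beta)}.$$

Since $\rho(\beta)\to1$ as $\beta\to1$, the rate for type I is nearly parametric. For the other two types, no tuning improves on the rate given by the exact exponent.

**Theorem 5.2.** *Let $f^*$ be of type II or III, with exact exponent $\beta$. Then w.h.p., simultaneously for all $m\ge n+1$, all $\lambda>0$ and all global minima $\hat\theta$ of (1.1),*
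$$\|f_{\hat\theta}-f^*\|_2^2\ge cn^{-\rho(\beta)}.$$

A nonzero linear function has $Z=\{0\}$ and is of type III, which gives the following.

**Corollary 5.1.** *Let $f^*(x)=v\cdot x$ with $v\ne0$. Then w.h.p.*
$$
\inf_{m\ge n+1}\ \inf_{\lambda>0}\ \inf_{\hat\theta\in\arg\min J_n}\|f_{\hat\theta}-f^*\|_2^2\asymp n^{-\rho(\beta_*)}.
$$
*For $\alpha=0$, the exponent is $(d+3)(d+5)/(2d^2+9d+15)$.*

For uniform inputs, the exponent is $12/13$ at $d=1$, $4/5$ at $d=3$, and about $0.517$ at $d=100$. Its limit is $1/2$. Thus no exponent above $1/2$ holds for this estimator in all dimensions, even for linear targets and with constants depending on $d$.

In fixed dimension, $\rho(\beta_*)$ decreases to $(d+3)/(2d+3)$ as $\alpha\to\infty$. When the density vanishes rapidly at the boundary, one linear function is therefore almost as hard for the estimator as a whole ball of $V$.

### 5.1. Narrow networks and skip connections

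The slow rates require both a large width and a penalized affine part.

**Proposition 5.1.** *Let $f^*$ be any target of the form (2.1).*

*(a) For fixed $m\ge2k+2$ and $\lambda=(\log n)/n$, w.h.p. every global minimum of (1.1) has squared error at most $C_m(\log n)/n$.*

*(b) Add an unpenalized affine function to the network in (1.1). For any $\beta\in[2/3,1)$ and $\lambda$ as in Theorem 5.1, w.h.p. every global minimum at every width $m\ge2k+2$ has squared error at most $Cn^{-\rho(\beta)}$.*

Part (a) is a standard parametric bound, included for comparison.

## 6. Discussion

Overparametrization can be harmless in the minimax sense while costing a power of $n$ at a fixed target. For finite-width targets, the cost is determined by the part of the affine term that the kinked units cannot supply for free.

The results concern global minima, penalized biases and inputs filling the unit ball. Changing the penalty or the domain changes the cost of affine functions and may change the type of a target. The constants are not uniform in $d$ or $f^*$. We prove only an upper bound for the null set of targets outside Definition 2.1, and we prove no lower bound for widths $m\le n$.

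## Appendix A: Approximation results

Let $\bar r$ minimize $\|\cdot\|_{\rm aff}$ over $z-Z$. We distinguish three cases.

- **(a)** $r=0$. Then $\bar r=0$.
- **(b)** $r$ has no zero in $B$. Then $\bar r=r$, since $\|\cdot\|_{\rm aff}\ge|\cdot|$ with equality at $r$.
- **(c)** Otherwise $\bar r=(v,b)$ has $v\ne0$ and $|b|\le|v|$. Indeed, $\bar r\neq0$. If $|b|>|v|$, the two norms would agree near $\bar r$, and convexity would force $\bar r=r$, which is case (b).

**Proof of Theorem 3.1.** For $y=\frac12\sum s_jc_ju_j\in Z$,
$$
f^*=\sum_jc_j\Big\{\frac{1+s_j}2\sigma_{u_j}+\frac{1-s_j}2\sigma_{-u_j}\Big\}+(z-y)\cdot\tilde x,\tag{A.1}
$$
and the sum costs $\sum|c_j|$. An affine function $(v,b)$ with $|b|\ge|v|$ is a single unit of cost $|(v,b)|$. If $|b|<|v|$, put $e=v/|v|$. For small $\tau\ge0$,
$$
(v,b)=\frac12\Big(|v|+\frac b{1-\tau}\Big)(e,1-\tau)-\frac12\Big(|v|-\frac b{1-\tau}\Big)(-e,1-\tau).\tag{A.2}
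$$
At $\tau=0$, this represents the function by two units of total cost $\sqrt2|v|$. Taking $z-y=\bar r$ gives $\theta^*$.

The proof of Proposition 4.1 below does not use the present theorem. By (4.1), every $f\in V$ satisfies
$$(1+C\delta)\|f\|_V\ge M-C\delta-C\delta^{1-1/\beta}\|f-f^*\|_2.$$
Taking $f=f^*$ and $\delta\to0$ gives $\|f^*\|_V=M$. Taking $\delta=t^\beta$ gives $\Omega(t)\le Ct^\beta$.

For the lower bounds, it suffices to save $c\tau$ in norm at squared error at most $C\tau^{2/\beta}$, for every small $\tau$.

*Type II.* Since $z^\circ$ is not a vertex, it has a representation with some $|s_j|<1$. Optimality of $z^\circ$ then gives $r\cdot u_j=0$. Put $\varsigma=\operatorname{sign}c_j$ and $a_\pm=|c_j|(1\pm s_j)/2>0$. In (A.1), replace
$$\varsigma(\sigma_{a_+u_j}+\sigma_{-a_-u_j})+r\cdot\tilde x$$
by
$$\varsigma(\sigma_{a_+u_j+\varsigma\tau r}+\sigma_{-a_-u_j+\varsigma\tau r})+(1-\tau)r\cdot\tilde x.$$
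By orthogonality, the cost changes by $-\tau|r|+O(\tau^2)$. Outside a slab $\{|u_j\cdot\tilde x|\le C\tau\}$, exactly one of the two units is active and the function is unchanged. Inside, it changes by $O(\tau)$. The squared error is $O(\tau^3)$.

*Type III.* We are in case (c). If $|b|<|v|$, use (A.2) with the units $\sigma_{(\pm e,1-\tau)}$. Their cost is $|v|\sqrt{1+(1-\tau)^2}\le\sqrt2|v|-c\tau$. The function changes by $O(\tau)$ on two caps of depth $\tau$, so the squared error is $O(\tau^{2+\kappa})$.

If $|b|=|v|$, then $\bar r\ne r$, and hence $|r|<|\bar r|$. The vector $r_\tau=(1-\tau)\bar r+\tau r$ lies in $z-Z$ and satisfies $|r_\tau|\le|\bar r|-c\tau$. Use (A.1) with $z-y=r_\tau$, and replace the affine term by $\varsigma\sigma_{\varsigma r_\tau}$, where $\varsigma=\operatorname{sign}b$. This saves $c\tau$. Since
$$\varsigma r_\tau\cdot\tilde x\ge|v|+\varsigma v\cdot x-C\tau,$$
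the function changes only on a cap of depth $C\tau$, and there by $O(\tau)$. The squared error is again $O(\tau^{2+\kappa})$. ∎

**The exceptional targets form a null set.** There are two kinds. In the first, $z^\circ$ is a vertex and $r\cdot u_j=0$ for some $j$, which confines $z$ to finitely many hyperplanes.

In the second, $r\neq0$ is a zero of the form $|v|^2-b^2$. Now $r$ is the projection of $z-y$ onto $\{u_j:j\in I\}^\perp$, for one of finitely many pairs $(y,I)$: take $I=\{j:|s_j|<1\}$ in a representation of $z^\circ$. The form can vanish identically on a nonzero subspace only if that subspace is a line. For almost all $(u_j)$, it does not vanish on any of the lines that arise here. Then $z$ is confined to finitely many proper quadrics.

## Appendix B: Dual certificates

By optimality of $\bar r$, there is a subgradient $\ell$ of $\|\cdot\|_{\rm aff}$ at $\bar r$ such that $z-\bar r$ maximizes $\ell\cdot y$ over $y\in Z$. In case (a), take $\ell=0$. Thus
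$$
M=\sum_j|c_j|\big(1-\tfrac12|\ell\cdot u_j|\big)+\ell\cdot z.\tag{B.1}
$$
We first certify the affine part, and then add a peak at each $\pm u_j$.

**Lemma B.1.** *There is a continuous $\psi_0\ge0$ on $S$, positive at cutting vectors, such that $\min(1,\psi_0)$ is a gauge with $q=1$ and the following holds. For every small $\delta$, some linear functional $p_0$ satisfies*
$$
|p_0(f)|\le C\|f\|_\infty,\qquad |p_0(\tilde x)-\ell|\le C\delta,\qquad|p_0(\sigma_w)|\le1-c\psi_0(w)+C\delta.
$$
*Its norm on $L^2(\mu)$ is at most $C$ in cases (a) and (b), and at most $C\delta^{-\kappa/2}$ in case (c).*

**Proof.** In case (a), take $p_0=0$ and $\psi_0=1$.

In case (b), $\ell=r/|r|=\pm\tilde x_0/|\tilde x_0|$ with $|x_0|<1$. Let $p_0(f)$ be $\pm|\tilde x_0|^{-1}$ times the Lebesgue average of $f$ over a closed ball about $x_0$. Take this ball interior to $B$, with radius at most $1/10$. Put $\psi_0(w)=|w-\tilde x_0/|\tilde x_0||^2$. If $w\cdot\tilde x_0\ge1/10$, then $|p_0(\sigma_w)|=1-\psi_0(w)/2$. Otherwise $|p_0(\sigma_w)|\le1/5$. The gauge property holds because $\psi_0$ is bounded away from zero on cutting vectors.

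In case (c), let $e$ be the unit direction of the slope of $\bar r$, and put $e_\pm=(\pm e,1)/\sqrt2$. These two vectors are orthonormal. The subdifferential at $\bar r$ is the point $e_+-e_-$, or the segment joining that point to $e_+$ or to $-e_-$. Hence $\ell=\pi_+e_+-\pi_-e_-$ with $\pi_\pm\in[0,1]$.

Let $Q_\pm$ be integration over $B/2$ against the affine weight for which $Q_\pm f=f(\pm e)$ for all affine $f$. For a small fixed $\gamma\in(0,1)$, define
$$
\sqrt2\,\bar p(f)=\pi_+f(e)-\pi_-f(-e)+\gamma\{f(e)-Q_+f\}-\gamma\{f(-e)-Q_-f\},
$$
$$
\psi_0(w)=\min_\pm\{|w-e_\pm|^2+\sigma(-w\cdot e_\mp)\}.
$$
Then $\bar p(\tilde x)=\ell$. If $|w-e_+|\le1/5$, then $w\cdot\tilde x>0$ on $B/2$, and so
$$
\bar p(\sigma_w)=\pi_+w\cdot e_+-\pi_-\sigma(w\cdot e_-)-\gamma\sigma(-w\cdot e_-).
$$
This lies between $-1/5$ and $1-|w-e_+|^2/2-\gamma\sigma(-w\cdot e_-)$. The symmetric statement holds for $-\bar p$ near $e_-$. Elsewhere $|\bar p(\sigma_w)|\le1-1/50+C\gamma$. For small $\gamma$, it follows that $|\bar p(\sigma_w)|\le1-2c\psi_0(w)$ on $S$.

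To obtain $p_0$, replace $f(\pm e)$ in $\bar p$ by $\mathbb Ef(\pm\xi)$, where $\xi$ is uniform on the cylinder
$$\{1-2\delta\le e\cdot x\le1-\delta,\quad |x-(e\cdot x)e|\le\sqrt\delta\}.$$
Its volume has order $\delta^{(d+1)/2}$, and $1-|x|\ge\delta/4$ on it. Cauchy–Schwarz gives the stated $L^2(\mu)$ bound. Also $|\mathbb E\xi-e|\le2\delta$, which gives the bound on $p_0(\tilde x)$. The component of the slope of $w$ orthogonal to $e$ has squared length at most $\psi_0(w)$. Therefore
$$|(p_0-\bar p)(\sigma_w)|\le C\{\delta+\sqrt{\delta\psi_0(w)}\}\le c\psi_0(w)+C'\delta.$$

It remains to check the gauge property. By symmetry, consider the set $T$ of cutting $w$ with $|w-e_-|^2+\sigma(-w\cdot e_+)\le y$. For $x\in B$, put $\zeta=1-e\cdot x$, so that $|x-e|^2\le2\zeta$. Every $w\in T$ satisfies $w\cdot\tilde e\ge-\sqrt2y$ and
$$
|w\cdot\tilde x-w\cdot\tilde e-\zeta/\sqrt2|\le\sqrt{2y\zeta}\le y+\zeta/2.\tag{B.2}
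$$
If $w\cdot\tilde x\le0$, these inequalities force $\zeta\le13y$ and $w\cdot\tilde e\le y$. Every cutting $w$ has such an $x$. Hence $|w\cdot\tilde e|\le\sqrt2y$ on $T$, and $E(T)\subset\{\zeta\le13y\}$. By (B.2), $T$ has thickness at most $Cy$. ∎

Choose a closed ball $K_j$ interior to $B$, centered on $H_j$ and disjoint from the other $H_i$. Put $D_j(w)=\min_\pm|w\mp u_j|$.

**Lemma B.2.** *Fix $q\in[1,3/2)$ and $\omega_j\in\mathbb R^{d+1}$ with $\omega_j\cdot u_j=1$. For small $\tau,\delta>0$, there is a linear functional $P_j$ that vanishes on functions affine on $K_j$ and satisfies*
$$P_j\sigma_{\pm u_j}=1-\delta,\qquad |P_jf|\le C_\tau\delta^{1-3/(2q)}\|f\|_2.$$
*Moreover, with $c,C$ independent of $\tau$ and $\delta$,*
$$
0\le P_j\sigma_w\le|w\cdot\omega_j|\min\Big\{1-c\min\big(1,D_j(w)/\tau\big)^q,\ \frac{C\tau}{D_j(w)}\Big\}.\tag{B.3}
$$

**Proof.** Take a smooth even $\chi$ supported in $[-1/2,1/2]$, with $0\le\chi\le1=\chi(0)$. Put
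$$\phi(y)=\chi(y)\{1-(y^2+\delta^{2/q})^{q/2}\}.$$
Then $\phi(0)=1-\delta$ and $0\le\phi(y)\le(1-|y|^q)_+$. Since $|\phi''(y)|\le C(y^2+\delta^{2/q})^{q/2-1}$, we have $\|\phi''\|_{L^2(\mathbb R)}\le C\delta^{1-3/(2q)}$.

Extend $f$ homogeneously by $F(x,s)=sf(x/s)$. Let $\xi$ be uniform on the disk in $H_j$ that is concentric with $K_j$ and has half its radius. This disk is a point when $d=1$. Define
$$
P_jf=\tau^{-2}\,\mathbb E\int F(\tilde\xi+y\omega_j)\,\phi''(y/\tau)\,dy.
$$
The points $\tilde\xi+y\omega_j$ lie in a $d$-dimensional affine plane that misses the origin. For small $\tau$, the map $(x,s)\mapsto x/s$ therefore sends the domain of integration diffeomorphically into $K_j$. Cauchy–Schwarz and a change of variables give the norm bound.

Integrating by parts twice shows that $P_j$ annihilates functions affine on $K_j$, and that
$$
P_j\sigma_w=|w\cdot\omega_j|\ \mathbb E\,\phi\Big(\frac{w\cdot\tilde\xi}{\tau\,w\cdot\omega_j}\Big),
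$$
interpreted as zero if $w\cdot\omega_j=0$. This gives the value at $\pm u_j$.

The possible values of $\tilde\xi$ span $u_j^\perp$. Hence the affine function $w\cdot\tilde\xi$ has supremum norm at least $cD_j(w)$ on the disk, and consequently
$$\mathbb P(|w\cdot\tilde\xi|\le s)\le Cs/D_j(w).$$
Taking $s=\tau|\omega_j|$ gives the second bound in (B.3). Taking $s=D_j(w)/(2C)$ and using $\phi(y)\le(1-|y|^q)_+$ gives the first. ∎

**Proof of Proposition 4.1.** Take $q=1$ if $\beta\le2/3$, and $q=3\beta/2$ otherwise.

Let $W$ be the set of $w\in S$ whose hyperplane meets $\bigcup K_j$. It is compact and consists of cutting vectors. By Lemma B.1, there is $\epsilon_0>0$ such that $|p_0(\sigma_w)|\le1-\epsilon_0$ on $W$ for all small $\delta$. Put
$$
\varsigma_j=\operatorname{sign}c_j,\qquad A_j(w)=\max_\pm\varsigma_jp_0(\sigma_{\pm w}),\qquad t_j=1-A_j(u_j)\in[\epsilon_0,2].
$$
We claim that $\omega_j$ can be chosen independently of $\delta$, with $\omega_j\cdot u_j=1$, so that
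$$
A_j(w)+t_j|w\cdot\omega_j|\le1+CD_j(w)^q.\tag{B.4}
$$
If $q=1$, take $\omega_j=u_j$. This works because $A_j$ is even and uniformly Lipschitz.

If $q>1$, the target is of type I and $p_0$ does not depend on $\delta$. In case (a), $A_j=0$. In case (b), $x_0$ lies on no $H_j$, so we take the averaging ball disjoint from all of them. The two functions $p_0(\sigma_{\pm w})$ are then linear in $w$ near $u_j$, and their values at $u_j$ differ by $\ell\cdot u_j\neq0$.

In both cases, $A_j(w)=\zeta_j\cdot w$ near $u_j$ for some vector $\zeta_j$. Take $\omega_j=(u_j-\zeta_j)/t_j$. The left side of (B.4) is even and bounded, and it equals $w\cdot u_j\le1$ near $u_j$. The claim follows.

Now set
$$p=p_0+\sum_j\varsigma_jt_jP_j.$$
We first choose a small $D_0$ and then $\tau\le D_0$, both independent of $\delta$.

Suppose that $D=D_j(w)\le D_0$. For small $D_0$, we have $w\in W$, $|w\cdot\omega_j|\ge1/2$, and $P_i\sigma_w=0$ for $i\ne j$. By (B.3) and (B.4),
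$$
-1+\epsilon_0\le\varsigma_jp(\sigma_w)\le1+CD^q-c\epsilon_0(D/D_0)^q\le1-D^q,
$$
where the last inequality holds once $D_0$ is small enough.

Suppose instead that $D_j(w)>D_0$ for all $j$. If $w\notin W$, then $p(\sigma_w)=p_0(\sigma_w)$. If $w\in W$, then for small $\tau$,
$$|p(\sigma_w)|\le1-\epsilon_0+C\tau/D_0\le1-\epsilon_0/2.$$
This proves the middle inequality of (4.1), with
$$\psi=\min(1,\psi_0,D_1^q,\dots,D_k^q).$$
This function is a gauge, by Lemma B.1 and the bound of thickness by diameter. The norm bound in (4.1) follows from the two lemmas, since $1-1/\beta_*=-\kappa/2\le-1/2$ and types I and II exclude case (c).

Finally, let $\ell_0=p_0(\tilde x)$. Since $p_0(\sigma_{u_j})-p_0(\sigma_{-u_j})=\ell_0\cdot u_j$,
$$
p(f^*)=\sum_j|c_j|\big\{A_j(u_j)-\tfrac12|\ell_0\cdot u_j|+t_j(1-\delta)\big\}+\ell_0\cdot z\ge M-C\delta
$$
by (B.1). If $r=0$, then $p_0=0$, so $p$ annihilates affine functions. ∎

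## Appendix C: Generalization results

Fix an admissible $\beta$ and its gauge. Write
$$
t=n^{-\rho(\beta)/2},\qquad\delta=t^\beta,\qquad N=nt^2,\qquad h_n=N^{-1/d},\qquad L=\log n.
$$
The definition of $\rho$ gives
$$\lambda_n:=t^2/\delta=h_n^{3/2}/\sqrt n,$$
and this is the penalty level in Theorem 5.1. Note that $1/2<(d+3)/(2d+3)<\rho(\beta)<1$. We take $n$ large throughout, and abbreviate $\nu(\theta),\Psi(\theta)$ to $\nu,\Psi$.

Any network with $J_n(\theta;\lambda)\le J_n(\theta^*;\lambda)$ satisfies, with $g=f_\theta-f^*$,
$$
\tfrac12\|g\|_n^2+\lambda(\nu-M)\le\langle\varepsilon,g\rangle_n.\tag{C.1}
$$

We use Bernstein's inequality, Dudley's entropy bound, symmetrization and contraction in their textbook forms (Boucheron, Lugosi and Massart, 2013). We also use two Gaussian facts.

- *Concentration* (same reference). If $F$ is 1-Lipschitz for $\|\cdot\|_n$, then $\operatorname{Var}F(\varepsilon)\le\sigma_\varepsilon^2/n$ and $\mathbb P(F\le\mathbb EF-s)\le\exp\{-ns^2/(2\sigma_\varepsilon^2)\}$.
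- *Correlation* (Royen, 2014). Under a centered Gaussian measure, a finite intersection of closed, convex, origin-symmetric sets has measure at least the product of their measures.

### C.1. Upper bounds

The first lemma linearizes the ReLU on groups of nearby units. This is a coarse version of the activation-pattern decomposition of Pilanci and Ergen (2020) and Wang and Lin (2021). Using a correlation inequality to avoid a logarithm is a standard device in small-ball estimates (Li and Shao, 2001).

**Lemma C.1.** *For each $\gamma>0$, there is a random variable $\Xi$, with $\mathbb E\Xi^2\le C_\gamma t^2$ and $\Xi\le C_\gamma t$ w.h.p., such that*
$$
|\langle\varepsilon,g\rangle_n|\le\Xi\|g\|_n+\gamma\lambda_n(\Psi+\delta\nu)
$$
*for every network $\theta$ and every $g$ that differs from $f_\theta-f^*$ by an affine function.*

**Proof.** Let $h=\gamma'h_n$, where $\gamma'\in(0,1)$ will depend on $\gamma$. Assign each cutting $w$ to the smallest dyadic level $y\ge\max\{\psi(w),\delta\}$. Thus $y\le2\{\psi(w)+\delta\}$.

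Each level splits into at most $C$ sets $T$ of thickness at most $Cy^{1/q}$ and diameter at most one. Fix $w_T\in T$ and replace each $w\in T$ by $w/(w\cdot w_T)$. This multiplies $\sigma_w$ by a factor in $[1,2]$ and places $T$ in a $d$-dimensional affine space.

In the seminorm $\|w\|_T=\sup_{x\in E(T)}|w\cdot\tilde x|$, the set $T$ has diameter at most $Cy^{1/q}$. By the volume bound, it splits into at most $C\{1+h^{-d}y^{d(1/q-2/3)}\}$ cells of diameter at most $hy^{2/3}$. Since $q<3/2$, the total number of cells over all levels is at most $C(L+h^{-d})\le C_\gamma N$.

In each cell $G$, fix $w_G\in G$ and put
$$R_w=\sigma_w-1\{w_G\cdot\tilde x>0\}\,w\cdot\tilde x,\qquad w\in G.$$
Then $R_{w_G}=0$, and $R_w$ vanishes outside $E(T)\cap\{|w_G\cdot\tilde x|\le hy^{2/3}\}$.

We have $nhy^{2/3}\ge\gamma't^{-4/3}$, because $h_n\ge1/N$ and $y\ge t$. By Bernstein's inequality, with probability at least $1-1/n$, each of these slabs has empirical measure at most $Chy^{2/3}$. Off this event, take $\Xi=\|\varepsilon\|_n$, which contributes at most $\sigma_\varepsilon^2/n$ to $\mathbb E\Xi^2$. On it, condition on the inputs. Within each cell,
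$$\|R_w-R_{w'}\|_n\le C(hy^{2/3})^{1/2}\|w-w'\|_T.$$

Let $\Pi$ be the empirical orthogonal projection onto the span of $f^*$, the affine functions, and the coordinates of all the functions $1\{w_G\cdot\tilde x>0\}\tilde x$. Its rank is at most $C_\gamma N$. Dudley's bound in dimension $d$ gives
$$
\mathbb E_\varepsilon\sup_{w\in G}|\langle\varepsilon,(I-\Pi)R_w\rangle_n|\le C(hy^{2/3})^{3/2}/\sqrt n\le\gamma\lambda_ny/4
$$
for small $\gamma'$. Hence each set
$$\Big\{\xi\in\mathbb R^n:\ \sup_{w\in G}|\langle\xi,(I-\Pi)R_w\rangle_n|\le\gamma\lambda_ny/2\Big\}$$
contains $\varepsilon$ with probability at least $1/2$. By the correlation inequality, their intersection $\mathcal K$ does so with probability at least $2^{-C_\gamma N}$.

Let $\xi$ be the point of $\mathcal K$ nearest to $\varepsilon$, and let $F=\|\varepsilon-\xi\|_n$. Concentration with $s=\mathbb EF$ gives $(\mathbb EF)^2\le C_\gamma N/n=C_\gamma t^2$. Thus $\Xi=F+\|\Pi\varepsilon\|_n$ has mean at most $C_\gamma t$ and variance $O(1/n)=o(t^2)$, as required. Finally,
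$$
\langle\varepsilon,g\rangle_n=\langle\Pi\varepsilon,g\rangle_n+\langle\varepsilon-\xi,(I-\Pi)g\rangle_n+\langle\xi,(I-\Pi)g\rangle_n.
$$
The first two terms are bounded in absolute value by $\Xi\|g\|_n$ in total. In the third, $(I-\Pi)g$ is a combination of the $(I-\Pi)R_{w_l}$ for the cutting units, with coefficients bounded by $|a_l|$. The definition of $\mathcal K$ bounds this term by $\gamma\lambda_n(\Psi+\delta\nu)$. ∎

**Lemma C.2.** *Fix $A>0$. Let $\mathcal G$ consist of the functions $g$ in Lemma C.1 with $\nu\le A$, $\Psi\le A\delta$ and $\|g\|_2\le At$. Then*
$$\mathbb E\sup_{g\in\mathcal G}\big|\|g\|_n^2-\|g\|_2^2\big|=o(t^2).$$

**Proof.** The added affine functions are bounded in $L^2(\mu)$, so $\mathcal G$ is uniformly bounded and uniformly Lipschitz. Since $t\to0$ and $\mu$ has full support, the Arzelà–Ascoli theorem gives $b_n:=\sup_{\mathcal G}\|g\|_\infty\to0$.

Call the supremum in the statement $U$. Apply symmetrization, contraction, the domination of Rademacher averages by Gaussian averages, and Lemma C.1 with $\gamma=1$. This gives
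$$
\mathbb EU\le Cb_n\,\mathbb E\sup_{\mathcal G}|\langle\varepsilon,g\rangle_n|\le C_Ab_n\{t(t^2+\mathbb EU)^{1/2}+t^2\}.
$$
Hence $\mathbb EU=O(b_nt^2)$. ∎

**Proof of Theorem 5.1.** Apply Lemma C.1 with $\gamma=\min(1/4,c_0/2)$. Then w.h.p. every network of any width that satisfies (C.1) also satisfies
$$\tfrac14\|g\|_n^2+\lambda_n(\nu-M-\gamma\Psi-\gamma\delta\nu)\le Ct^2.$$
Since $\Psi\le\nu$, this gives $\nu\le2M+1$. Substituting (4.2) then yields
$$
\|g\|_n^2+\lambda_n\Psi\le C_1t(t+\|g\|_2).\tag{C.2}
$$

Choose $A$ with $A^2>C_1(1+A)+1$, and suppose that a global minimum has $\|g\|_2>At$. Concatenate its units with those of $\theta^*$, multiplying the outer weights by $s$ and $1-s$ respectively. Choose $s\in(0,1)$ so that the new error has $L^2(\mu)$ norm exactly $At$. By convexity, the new network satisfies (C.1), and hence (C.2).

It therefore has $\nu\le2M+1$ and $\Psi\le C_1(1+A)\delta$, while its squared population error exceeds its squared empirical error by more than $t^2$. By Lemma C.2 with a larger constant, w.h.p. no such network exists. ∎

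**Proof of Proposition 5.1.** (a) The networks of width $2m$ and cost at most one have a uniform $n^{-2}$-net of size $n^{C_m}$. Apply Gaussian tail bounds and Bernstein's inequality on this net. Then w.h.p. every such network $f$ satisfies
$$
|\langle\varepsilon,f\rangle_n|\le C_m\{\sqrt{L/n}\,\|f\|_n+n^{-2}\},\qquad\|f\|_2^2\le4\|f\|_n^2+C_mL/n.
$$
Take $f=g/(\nu+M+1)$. The first inequality and (C.1) give $\nu\le C_m$ and $\|g\|_n^2\le C_mL/n$. The second gives the claim.

(b) The estimator is equivariant under adding an affine function to the target, so we may assume $z=0$. Then $r=0$ and $\beta$ is admissible. The certificate annihilates affine functions, so (4.2) holds with the fitted affine term included in $g$. Lemmas C.1 and C.2 already allow this term. The proof of Theorem 5.1 now applies. ∎

### C.2. Lower bounds

Let $m\ge n+1$. By Carathéodory's theorem, the sample values of $\int\sigma_w\,d\Gamma$ are reproduced by $n+1$ units of cost at most $|\Gamma|(S)$. Hence every global minimum satisfies
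$$J_n(\hat\theta;\lambda)\le\tfrac12\|Y-f\|_n^2+\lambda\|f\|_V\qquad\text{for all }f\in V.\tag{C.3}$$
Put $g=f_{\hat\theta}-f^*$. Taking $f=f_{\hat\theta}+s\varphi$ and letting $s\to0$ from both sides gives
$$
|\langle\varepsilon-g,\varphi\rangle_n|\le\lambda\|\varphi\|_V\qquad\text{for all }\varphi\in V.\tag{C.4}
$$

Fix a smooth $\varphi$ supported in the unit ball, with $0\le\varphi\le1=\varphi(0)$. A *bump of radius $h$* is a function $\varphi_i(x)=\varphi((x-x_i)/h)$. The next estimate follows from the known embedding of $H^{(d+3)/2}$ in $V$ (Mao, Siegel and Xu, 2024), whose short proof we recall.

**Lemma C.3.** *Disjointly supported bumps of radius $h\le1$ satisfy $\|\sum\xi_i\varphi_i\|_V\le Ch^{-3/2}|\xi|$. If $d=1$, then also $\|\varphi_i\|_V\le C/h$.*

**Proof.** For a unit vector $\omega$, Taylor's formula with integral remainder gives
$$\|F(\omega\cdot x)\|_V\le C\{|F(0)|+|F'(0)|+\|F''\|_{L^1[-1,1]}\}\le C\|F\|_{H^2(\mathbb R)}.$$
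The first inequality proves the claim for $d=1$.

For $f=\sum\xi_i\varphi_i$, Fourier inversion writes $f$ as a constant times the spherical average of $F_\omega(\omega\cdot x)$, where $\widehat{F_\omega}(s)=|s|^{d-1}\hat f(s\omega)$. By Cauchy–Schwarz and Plancherel,
$$
\|f\|_V^2\le C\|f\|^2_{H^{(d+3)/2}}\le C\|f\|_{L^2(\mathbb R^d)}\|f\|_{H^{d+3}}\le Ch^{-3}|\xi|^2.\qquad∎
$$

For each dyadic $h$ with $L^2\le h^{-d}\le n/L^2$, fix a family of disjoint bumps of radius $h$ in $B/2$, with cardinality of order $h^{-d}$. Put
$$\Lambda_nf=(\langle f,\varphi_i\rangle_n)_i,\qquad\Lambda f=\Big(\int f\varphi_i\,d\mu\Big)_i.$$

**Lemma C.4.** *There is $c_1>0$ such that the following holds w.h.p. For all these $h$, every global minimum with $m\ge n+1$ and $\lambda\le c_1h^{3/2}/\sqrt n$ satisfies*
$$|\Lambda_ng|\ge c/\sqrt n,\qquad\|g\|_n^2\ge c/(nh^d).$$

**Proof.** By Bernstein's inequality, w.h.p. $\|\varphi_i\|_n^2\asymp h^d$ for all $i$ and $h$. Given the inputs, the coordinates of $\Lambda_n\varepsilon$ are then independent centered Gaussians with variances of order $h^d/n$. A chi-square tail bound gives $|\Lambda_n\varepsilon|\ge2c/\sqrt n$ for all $h$ w.h.p.

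By (C.4) and Lemma C.3, $|\Lambda_n(\varepsilon-g)|\le C\lambda h^{-3/2}$. This proves the first claim for small $c_1$. The second follows from $|\Lambda_ng|^2\le Ch^d\|g\|_n^2$. ∎

For very small $\lambda$, the network might fit the noise with spikes that carry little population error. The next two lemmas will exclude this. Fix a dyadic $h_0\asymp n^{-3/(2d)}$, and put
$$s_h=(nh^d)^{-1/2},\qquad b(h)=h^{3/2}/\sqrt n+h/n.$$

**Lemma C.5.** *W.h.p., for all dyadic $h\in[h_0,1/2]$ and all $f\in V$,*
$$|\langle\varepsilon,f\rangle_n|\le L^2\{s_h\|f\|_2+b(h)\|f\|_V\}.$$

**Proof.** Partition $B$ into the Voronoi cells of a maximal $h$-separated subset of $(1-h)B$. There are at most $Ch^{-d}$ cells. Each cell $Q$ has diameter at most $4h$. It contains a ball of radius $h/2$ on which the density is at least a constant times its supremum over $Q$. Hence
$$\mu(Q)\sup_Q|u|^2\le C\int_Qu^2\,d\mu\qquad\text{for affine }u.$$
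The $L^2(\mu)$ projection $\Pi_h$ onto cellwise affine functions is therefore bounded in the supremum norm on each cell.

The supremum of $\langle\varepsilon,u\rangle_n$ over cellwise affine $u$ with $\|u\|_2\le1$ has second moment at most $Cs_h^2$, as an orthonormal expansion shows. There are $O(L)$ scales. By Markov's inequality, w.h.p. $|\langle\varepsilon,\Pi_hf\rangle_n|\le L^2s_h\|f\|_2$ for all $f$ and $h$.

The remainder $(I-\Pi_h)\sigma_w$ vanishes on cells where $\sigma_w$ is affine. It is bounded by $Ch\,1\{|w\cdot\tilde x|\le4h\}$, and it is $C$-Lipschitz in $w$ for the supremum norm.

Take an $n^{-4}$-net of $S$. By Bernstein's inequality, w.h.p. all the corresponding slabs, at all scales, have empirical measure at most $C(h+L/n)$. Gaussian tail bounds then give, w.h.p.,
$$|\langle\varepsilon,(I-\Pi_h)\sigma_w\rangle_n|\le CL\,b(h)$$
on the net. The bound extends to $S$, because $b(h)\ge cn^{-5/2}$ and $\|\varepsilon\|_n\le C$ w.h.p. Integrating against representing measures of $f$ completes the proof. ∎

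**Lemma C.6.** *W.h.p., some $f_0\in V$ satisfies $f_0(X_i)=\varepsilon_i$ for all $i$ and $b(h_0)\|f_0\|_V\le n^{-c}$.*

**Proof.** Put a bump of height $\varepsilon_i$ at $X_i$. Give it the largest dyadic radius not exceeding one third of the distance to the nearest other input. These bumps are disjoint, and we let $f_0$ be their sum.

The number $n_s$ of bumps of radius $s$ has mean at most $Cn\min(1,ns^d)$. Thus, w.h.p., no radius is below $n^{-2/d}/L$, and $n_s\le L^2n\min(1,ns^d)$ for each of the $O(L)$ remaining radii. Also $\max|\varepsilon_i|\le L$ w.h.p.

By Lemma C.3, the bumps of radius $s$ cost at most $CLs^{-3/2}\sqrt{n_s}$. If $d=1$, they also cost at most $CLn_s/s$. Summing over $s$ gives the following bounds, where for $d\ge3$ we use $\min(1,x)\le x^{3/d}$.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Bound on $\Vert f_0\Vert_V$ | $L^Cn^2$ | $L^Cn^{3/2}$ | $L^Cn^{1/2+3/(2d)}$ |
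| Order of $b(h_0)$ | $n^{-5/2}$ | $n^{-13/8}$ | $n^{-1/2-9/(4d)}$ |

In each column the product is at most $n^{-c}$. ∎

**Proof of Theorem 5.2.** Suppose that a global minimum has $\|g\|_2\le\eta t$, where $\eta\in(0,1)$ is a small constant. We derive a contradiction on events that hold w.h.p. and do not depend on $m$, $\lambda$ or the minimum chosen.

*Step 1: $\nu\le\nu_0:=3M+1$.* Suppose not, and put $G=\nu+M$. Then $G\ge\max(1,\|g\|_V)$ and $\nu-M\ge G/2$. Comparison with $f^*+f_0$ in (C.3) gives $G\le2M+\|f_0\|_V$. By (C.1) and Lemma C.5,
$$
\|g\|_n^2+\lambda G\le2L^2\{ts_h+b(h)G\}\tag{C.5}
$$
for all dyadic $h\in[h_0,1/2]$. Also $ts_h\le Ctn^{1/4}\le n^{-c}$, because $\rho(\beta)>1/2$.

Take the largest such $h$ with $4L^2b(h)\le\lambda$. If there is none, take $h=h_0$. We claim that
$$
h\le n^{-c},\qquad\lambda\le CL^2b(h),\qquad\|g\|_n^2\le n^{-c}\min(1,s_h^2).\tag{C.6}
$$
If there is no such $h$, the claim follows from (C.5), Lemma C.6 and $s_{h_0}\ge1$.

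Otherwise, (C.5) gives $\|g\|_n^2+\lambda/2\le2L^2ts_h$. Hence $b(h)\le ts_h$, which implies $h\le t^{2/(d+3)}$. In particular $h<1/2$, so maximality gives $\lambda<4L^2b(2h)$. Moreover,
$$s_h/t\ge n^{-1/2}t^{-(2d+3)/(d+3)}\ge n^c,$$
because $\rho(\beta)>(d+3)/(2d+3)$. Together with $ts_h\le n^{-c}$, this proves (C.6).

Let $h'$ be the smallest dyadic number that is at least $L^2\max(h,n^{-1/d})$. It lies in the range of Lemma C.4, and (C.6) gives $\lambda\le CL^{-1}h'^{3/2}/\sqrt n$. That lemma yields $\|g\|_n^2\ge cL^{-2d}\min(1,s_h^2)$, contradicting (C.6).

*Step 2: $\lambda>c_1\lambda_n$.* Suppose not, and take the dyadic $h\in[h_n,2h_n)$. Lemma C.4 gives $|\Lambda_ng|\ge c/\sqrt n$. By Step 1, $\|g\|_V\le C$. As in Lemma C.2, it follows that $\|g\|_\infty=o(1)$ uniformly.

On the support of $\varphi_i$, write $g=g(x_i)+\{g-g(x_i)\}$. This gives
$$
|(\Lambda_n-\Lambda)g|\le\|g\|_\infty|(\Lambda_n-\Lambda)1|+\|g\|_V\Big(\sum_iU_i^2\Big)^{1/2},
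$$
where
$$
U_i=\sup_{w\in S}\Big|\int\{\sigma_w-\sigma_w(x_i)\}\varphi_i\,d(\mu_n-\mu)\Big|.
$$
We have $\mathbb E|(\Lambda_n-\Lambda)1|^2\le C/n$. The integrands in $U_i$ are bounded by $h$ and have variance at most $Ch^{d+2}$. Bernstein's inequality on an $n^{-4}$-net of $S$ gives $\max_iU_i\le CLh^{1+d/2}/\sqrt n$ w.h.p.

Since $Lh\to0$, we obtain $|(\Lambda_n-\Lambda)g|=o_P(n^{-1/2})$ uniformly. Therefore
$$c/(2\sqrt n)\le|\Lambda g|\le Ch^{d/2}\|g\|_2\le C\eta/\sqrt n,$$
which is false for small $\eta$.

*Step 3: the remaining penalties.* By Theorem 3.1, for any fixed $\tau>0$ there is a deterministic $f_1$ with $\|f_1\|_V\le M-\tau\delta$ whose error $g_1=f_1-f^*$ satisfies $\|g_1\|_2\le C\tau^{1/\beta}t$.

The variable $\frac12\|g_1\|_n^2-\langle\varepsilon,g_1\rangle_n$ has mean at most $C\tau^{2/\beta}t^2$ and variance $O(t^2/n)=o(t^4)$. Fix $\tau$ so small that it is at most $c_1\tau t^2/4$ w.h.p. By Step 2, this bound is at most $\lambda\tau\delta/4$. Comparison with $f_1$ in (C.3) now gives
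$$
\tfrac12\|g\|_n^2+\lambda\big(\nu-M+\tfrac34\tau\delta\big)\le\langle\varepsilon,g\rangle_n.
$$
Apply (4.2) with $\eta^\beta\delta$ in place of $\delta$. By Step 1, for small $\eta$,
$$\nu-M\ge c_0\Psi-C\eta^\beta\delta\ge c_0\Psi-\tau\delta/4.$$
Next apply Lemma C.1 with $\gamma=c_1\min\{c_0/2,\tau/(4\nu_0)\}$. Combining these inequalities gives
$$
\tfrac12\|g\|_n^2+\lambda\big(\tfrac12c_0\Psi+\tfrac14\tau\delta\big)\le C_\gamma t\|g\|_n.
$$
Since $\lambda\ge c_1\lambda_n$, it follows that $\|g\|_n\ge c_2t$ and $\Psi\le C\delta$, with $c_2$ and $C$ independent of $\eta$. Lemma C.2 then gives $\|g\|_2\ge c_2t/2$ w.h.p. Choosing $\eta<c_2/2$ gives the contradiction. ∎
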